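# Tangent vectors forced by the second derivative at abnormal points of Fredholm index one

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the zero set of a mapping near a point where its derivative is a Fredholm operator of index one. We determine exactly which directions are tangent to this set for all twice differentiable mappings with given first and second derivatives at the point. The criterion compares two integers, and it requires neither 2-regularity nor isolation of the direction. It rests on a min–max formula for the least number of zeros of nondegenerate $C^1$-small perturbations of a $C^1$ system of $n$ equations on a compact oriented $n$-manifold.

*Keywords:* Contingent cone; Abnormal point; Brouwer degree; Stable zero; Bifurcation

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $F:X\to Y$, and let $\bar x$ belong to
$$S=\{x\in X\mid F(x)=0\}.$$
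A vector $d$ is *tangent* to $S$ at $\bar x$ if $\operatorname{dist}(\bar x+t_kd,S)=o(t_k)$ for some sequence $t_k\downarrow0$. Such vectors form the *contingent cone* $T_S(\bar x)$. Each of them supplies a necessary condition for a minimum over $S$. In a parametric problem, a tangent vector transversal to the trivial branch proves bifurcation.

Suppose that $F$ is twice differentiable at $\bar x$, and put $A=F'(\bar x)$, $B=F''(\bar x)$. Assume that $\ker A$ is complemented and that $\operatorname{im}A$ has finite codimension $n$. If $n=0$, then $T_S(\bar x)=\ker A$ by the Lyusternik theorem. Otherwise $\bar x$ is called *abnormal*. In that case write $Y=\operatorname{im}A\oplus\mathbf R^n$, let $P$ be the projector onto the second summand, and define
$$Q:\ker A\to\mathbf R^n,\qquad Q(u)=\tfrac12PB[u,u]. \tag{1}$$
Every tangent vector is a zero of $Q$. The problem is to decide which zeros of $Q$ must be tangent.

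A zero $d$ is tangent if $Q'(d)$ is surjective. This is the 2-regularity condition of Tretyakov and Avakov [3,17]; see [5,12,16] for its counterparts in bifurcation theory. Arutyunov and Izmailov [2] went beyond 2-regularity by means of the optimality conditions in [1]. Their sufficient condition involves four derivatives of $F$ and applies only when a certain cone of multipliers is pointed.

When $A$ is Fredholm of index one, as in one-parameter bifurcation problems, there is also a topological test. The restriction $g$ of $Q$ to the unit sphere of $\ker A$ is then a system of $n$ equations in $n$ unknowns. An isolated zero of $g$ with nonzero Brouwer index is tangent, by a standard degree argument (see [11] for this technique). The following example escapes all three tests.

**Example 1.1.** Let $X=\mathbf R\times\mathbf C^2$, $Y=\mathbf C^2$, $\bar x=0$, $A=0$, and
$$Q(t,z,w)=(tw-z^2,\ w\operatorname{Re}z),\qquad d=(1,0,0).$$
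The zero set of $g$ is a connected union of three circles. Thus no zero is isolated or 2-regular, and the only component has degree zero. There is even a continuous mapping $Q(x)+o(|x|^2)$ whose zero set does not have $d$ as a tangent vector. Nevertheless, $d\in T_S(0)$ for every twice differentiable $F$ with quadratic Taylor polynomial $Q$. We verify this in Example 3.1.

We solve the problem for Fredholm index one, in the class of twice differentiable mappings. Theorem 3.1 says that a zero $d$ of $g$ is tangent for all such mappings with derivatives $A$ and $B$ if and only if the nearby zeros other than $d$ have corank at most one and
$$2|\delta(d)|>N(d).$$
Here $N(d)$ is the number of half-branches of $g^{-1}(0)$ issuing from $d$. The number $2\delta(d)$ is the total signed count of solutions near $d$ of the two equations $g=\pm ry$, with $y$ generic and $r>0$ small. Theorem 3.2 similarly decides whether $A$ and $B$ force $\bar x$ to be a nonisolated solution.

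Both results follow from a general theorem on square systems, proved in Section 2. Under uniformly small perturbations, the persistence of zeros is governed by the degree; see [14], and [8] for computational aspects. Removal of an isolated zero with control of the derivative was studied by Simon and Titus [15]; further references are in [6]. For nonisolated zeros and $C^1$-small perturbations, we find an additional obstruction: an arc of zeros of corank one can transmit only one unit of index. Theorem 2.1 shows that, for an arbitrary $C^1$ mapping, this obstruction and the degree account for all persistent zeros. Its proof combines Lyapunov–Schmidt reduction, Hopf's extension theorem, a logarithmic cutoff, and the path reversal argument familiar from the theory of graph orientations (cf. [9]).

We use the following notation. "Smooth" means $C^\infty$, and $\|h\|_1=\sup|h|+\sup\|h'\|$. The Brouwer degree is $\deg(h,V,y)$, with $y$ omitted when $y=0$. The *corank* of a zero $z$ of a square system $h$ is $\dim\ker h'(z)$. A $C^1$ mapping is *nondegenerate* if all its zeros have corank zero. The *sign* of such a zero is that of $\det h'(z)$. Scalar functions are applied to symmetric matrices through their eigenvalues, and $a^+=\max\{a,0\}$.

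## 2. Zeros stable under $C^1$-small perturbations

In this section $M$ is a compact oriented Riemannian manifold without boundary, of dimension $n\geqslant1$. The mapping $g:M\to\mathbf R^n$ is of class $C^1$, and $Z=g^{-1}(0)$. A mapping given near the closure of a bounded open subset of $\mathbf R^n$ is covered by extending it to the $n$-sphere. Closeness of mappings refers to $\|\cdot\|_1$.

Call an open set $V\subset M$ *admissible* if every $z\in Z\cap\partial V$ has the following two properties:

- $z$ is a nonisolated zero of corank one;
- near $z$, the set $V$ is one side of a smooth hypersurface transversal to $\ker g'(z)$.

The restriction $g|_{\partial V}$ is an immersion at these points, so there are finitely many of them. Denote them by $z_1,\dots,z_N$, where $N=N(V)$. Choose $y\ne0$ outside the hyperplanes $\operatorname{im}g'(z_j)$. For small $r>0$, define the *mean degree*
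$$\delta(V)=\tfrac12\big(\deg(g,V,ry)+\deg(g,V,-ry)\big). \tag{2}$$

**Lemma 2.1.** *The number $\delta(V)$ is independent of $y$ and of small $r$. If $h$ is sufficiently close to $g$ and has no zeros on $\partial V$, then*
$$\deg(h,V)=\delta(V)+\tfrac12(s_1+\dots+s_N),\qquad s_j=\pm1. \tag{3}$$
*The sign $s_j$ is determined by $h$ and $V$ near $z_j$, and it is reversed if $V$ is replaced there by the other side of $\partial V$. The signs can be prescribed independently by arbitrarily small perturbations of $g$ near the points $z_j$.*

**Proof.** The composition of $g|_{\partial V}$ with the projection onto $\mathbf R^n/\mathbf Ry$ is a local diffeomorphism at each $z_j$. Fix a small $r$. For $h$ close to $g$, exactly $N$ points of $\partial V$ are then mapped into the segment $[-ry,ry]$, one near each $z_j$. Write their images as $a_j(h)y$.

These intersections are transversal. Therefore the $j$th point contributes a jump $\varepsilon_j=\pm1$ to the function $a\mapsto\deg(h,V,ay)$ at $a=a_j(h)$. The sign $\varepsilon_j$ is independent of $h$ and changes with the side of $\partial V$. Since $\deg(h,V,\pm ry)=\deg(g,V,\pm ry)$, we obtain (3) with
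$$s_j=-\varepsilon_j\operatorname{sgn}a_j(h).$$

Adding to $g$ a small multiple of $y$ near $z_j$ gives $a_j(h)$ either sign. Hence $\delta(V)$ is the midpoint of the range of degrees attained arbitrarily close to $g$. This proves its independence of $y$ and $r$. □

By (2), the mean degree is additive when an admissible set is divided, in a neighborhood of $Z$, into admissible sets by their boundary hypersurfaces.

Call $V$ *unbalanced* if $2|\delta(V)|>N(V)$. By (3), every mapping sufficiently close to $g$ then has a zero in $\overline V$. For an open set $\Omega\subset M$, put
$$m_\pm(\Omega)=\sup\big\{\pm\delta(V)-\tfrac12N(V)\ \big|\ V\text{ is admissible},\ \overline V\subset\Omega\big\}.$$
The empty set is allowed, so each of these quantities is a nonnegative integer or $+\infty$.

**Theorem 2.1.** (a) *If $V$ is admissible, then every nondegenerate mapping sufficiently close to $g$ has at least $\pm\delta(V)-N(V)/2$ zeros of sign $\pm$ in $\overline V$.*

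(b) *If $\Omega$ is open and $K\subset\Omega$ is compact, then $g$ is a $C^1$-limit of smooth nondegenerate mappings having at most $m_+(\Omega)$ positive zeros and at most $m_-(\Omega)$ negative zeros in $K$.*

The proof needs two tools. The first will allow us to make large modifications in the directions in which $g'$ nearly fails to be surjective, and then to shrink them.

**Lemma 2.2.** *Let $\tau>0$, and let $G$ be a smooth field of symmetric $n\times n$ matrices on $M$ with $\|G-g'g'^{T}\|\leqslant\tau/2$. Let $E(x,t)$ be the span of the eigenvectors of $G(x)$ with eigenvalues at most $t$. There exist $\rho\in(0,\tau)$ and a $C^1$ field of symmetric matrices $0\preceq\Psi\preceq I$, smooth if $g$ is smooth, such that:*

(i) $\|\Psi g\|_1\leqslant3\sqrt\tau$;

(ii) *$\Psi(x)$ is the identity on $E(x,2\tau)$ whenever $|g(x)|\leqslant\rho$;*

(iii) *$\operatorname{im}\Psi(x)\subset E(x,3\tau)$, and $\Psi(x)=0$ whenever $|g(x)|\geqslant\tau$.*

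**Proof.** Take a smooth $\psi:\mathbf R\to[0,1]$ equal to one on $(-\infty,2\tau]$ and to zero on $[3\tau,\infty)$. Let $0<\eta<\tau$. Since $\int_0^\eta dt/t=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on some interval $[0,\rho]$, equal to zero on $[\eta,\infty)$, and satisfying $|t\chi'(t)|\leqslant\eta$. Put
$$\Psi=\chi(|g|)\psi(G).$$
Properties (ii) and (iii) are immediate.

We have $\|\psi(G)g'\|^2=\|\psi(G)g'g'^T\psi(G)\|\leqslant4\tau$. Thus the term $\Psi g'$ in $(\Psi g)'$ has norm at most $2\sqrt\tau$. The remaining terms, and $\Psi g$ itself, are $O(\eta)$ uniformly on $M$. A small $\eta$ gives (i). □

The second tool is Hopf's theorem [10, Chapter 5]. For $c\geqslant2$, a mapping from the boundary of a compact connected oriented $c$-manifold into $\mathbf R^c\setminus\{0\}$ extends over the manifold if its total degree is zero. Applied to a large ball with small balls removed, it gives the following statement.

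**(H)** *Let $c\geqslant2$, and let $\sigma:\mathbf R^c\to\mathbf R^c$ be smooth and nondegenerate, with finitely many zeros. Any finite set of signed points with the same sum of signs is the signed zero set of a smooth nondegenerate mapping equal to $\sigma$ outside a compact set.*

**Proof of Theorem 2.1.** Assertion (a) follows from (3). If $h$ has zeros on $\partial V$, first subtract from it a small vector outside $h(\partial V)$.

To prove (b), fix $\tau>0$ and choose $G$, $\rho$ and $\Psi$ as in Lemma 2.2. We construct the required mapping within distance $6\sqrt\tau$ of $g$.

*Step 1: local reductions.* Given $z\in Z$, choose $t\in(\tau,2\tau)$ which is not an eigenvalue of $G(z)$. Near $z$, the spaces $L(x)=E(x,t)$ form a smooth bundle of some rank $c$. In a smooth orthonormal frame adapted to $L^\perp\oplus L$, write $g=(g_1,g_2)$.

For $y\perp L(z)$ we have $|g'(z)^Ty|^2\geqslant\tau|y|^2/2$. Since $g(z)=0$, it follows that $g_1'(z)$ is surjective. Complete $v=g_1$ by smooth functions $w$ to a $C^1$ chart centered at $z$. Choose a *box*
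$$U=\{|v|<r,\ |w|<r\}$$
with closure inside the chart. Take it so small that $|g|<\rho$ on $U$, and that $U$ does not meet both $K$ and $M\setminus\Omega$.

For $h$ close to $g$, the implicit function theorem shows that
$$D(h)=\{x\in U\mid h(x)\in L(x)\}$$
is a graph $v=v_h(w)$, and that $v_h\to0$ in $C^1$ as $h\to g$. It is an open $c$-disc containing all zeros of $h$ in $U$. Such a zero has corank zero for $h$ exactly when it has corank zero for $h_2|_{D(h)}$. For $c\geqslant1$, the signs agree under a suitable orientation of $D(h)$, which depends only on $h_1$.

Cover $Z$ by finitely many boxes $U_i$, with bundles $L_i$ and discs $D_i(h)$. Number them so that their ranks satisfy $c_1\leqslant c_2\leqslant\cdots$. The spaces $E(x,t)$ increase with $t$, so
$$L_i(x)\subset L_j(x)\quad\text{if }x\in U_i\cap U_j\text{ and }c_i\leqslant c_j. \tag{4}$$

Call a box *thin* if its rank is at most one, and *thick* otherwise. Two thick boxes are *adjacent* if they contain a common point of $Z$. The union of the boxes in a connected component of this adjacency graph is a *cluster*. Distinct clusters have no common points in $Z$.

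*Step 2: a finite graph.* List the thin boxes and the clusters as $W_1,\dots,W_q$. Choose smooth functions $\beta_i:M\to[0,1]$, compactly supported in $W_i$, with $\max_i\beta_i=1$ on $Z$. A zero lying in no thin box belongs to exactly one $W_i$. Hence every $\beta_i$ equals zero or one at such a zero.

Choose regular values $t_i\in(0,1)$ of $\beta_i$ successively, so that the hypersurfaces $\{\beta_i=t_i\}$ have the following properties:

- they contain no isolated zeros of $g$;
- they are transversal to all the curves $D_j(g)$ with $c_j=1$;
- no two of them meet on one of these curves.

Almost every value is suitable at each step. Transversality follows from Sard's theorem for $C^1$ functions of one variable, and the other requirements exclude countably many values.

A zero on one of these hypersurfaces is nonisolated and lies in a thin box. It therefore has corank one, and its kernel is the tangent line to one of the curves $D_j(g)$.

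Consider the disjoint open sets
$$V_i=\{\beta_i>t_i,\ \beta_j<t_j\text{ for all }j<i\},\qquad \overline V_i\subset W_i.$$
If $W_i$ is a box of rank one, then for small $r'$ the set $V_i\cap\{|v|<r'\}$ is a finite union of regions
$$\{|v|<r',\ a(v)<w<b(v)\} \tag{5}$$
with disjoint closures and with $a,b$ of class $C^1$. Replace such a $V_i$ by these regions. This changes nothing near $Z$. Call the resulting sets, together with the other $V_i$, *pieces*.

Let $z\in Z$, and let $i$ be the first index with $\beta_i(z)\geqslant t_i$. If the inequality is strict, then $z$ lies in a piece. Otherwise let $i'$ be the first index with $\beta_{i'}(z)>t_{i'}$. Near $z$, the sets $V_i$ and $V_{i'}$ are then the two sides of $\{\beta_i=t_i\}$. Thus all pieces are admissible.

Form the graph whose vertices are the pieces and whose edges are the boundary zeros, each joining the pieces on its two sides. Call a piece *inner* if its closure lies in $\Omega$, and *outer* otherwise.

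*Step 3: the choice of signs.* For an orientation of this graph, put
$$k(V)=\delta(V)+\tfrac12\big(\operatorname{indegree}(V)-\operatorname{outdegree}(V)\big).$$
By Lemma 2.1 and Sard's theorem, there are smooth nondegenerate mappings $h$ arbitrarily close to $g$ whose zeros all lie in the pieces and which satisfy
$$\deg(h,V)=k(V)\quad\text{for every piece }V. \tag{6}$$

Choose an orientation minimizing the sum of $|k(V)|$ over the inner pieces. Reversing a directed path increases $k$ by one at its start, decreases $k$ by one at its end, and changes no other value.

Let $\mathcal I$ consist of the inner pieces with $k>0$ and of all pieces from which one of them can be reached by a directed path. By minimality, every piece in $\mathcal I$ is inner and has $k\geqslant0$. No edge enters $\mathcal I$ from outside.

Let $V_{\mathcal I}$ be the interior of the closure of the union of these pieces. It is admissible, its closure lies in $\Omega$, and its boundary zeros are the edges leaving $\mathcal I$. Consequently,
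$$\sum_{V\text{ inner}}k(V)^+=\sum_{V\in\mathcal I}k(V)=\delta(V_{\mathcal I})-\tfrac12N(V_{\mathcal I})\leqslant m_+(\Omega). \tag{7}$$
The same argument, applied to the pieces reachable from inner pieces with $k<0$, gives
$$\sum_{V\text{ inner}}(-k(V))^+\leqslant m_-(\Omega). \tag{8}$$

Fix $h$ as in (6), and write $D_i=D_i(h)$. Take $h$ so close to $g$ that:

- $\|h-g\|_1+\|\Psi(h-g)\|_1\leqslant\sqrt\tau$;
- each region (5) meets the disc of its box in an open arc;
- $D_i\cap U_j\ne\emptyset$ whenever $U_i$ and $U_j$ are adjacent.

The last requirement can be met because $D_i(g)$ passes through a common zero of the two boxes.

*Step 4: cancellation.* We modify $h$ by adding smooth sections of $L_i$ with compact support in $U_i$, in increasing order of $i$. Any compactly supported change of $h_2|_{D_i}$ extends to such a section. By (4), this operation does not change the $L_j^\perp$-component of the mapping for $j\geqslant i$. Hence each $D_j$ keeps the properties stated in Step 1 until its turn comes.

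A piece coming from a box of rank zero contains at most one zero and needs no change. In a region (5), the zeros lie on one arc and have alternating signs. A modification supported in that region leaves exactly $|k(V)|$ of them.

Now let $V$ be the piece belonging to a cluster. Assign each zero in $V$ to a box of the cluster containing it, and let $b_i$ be the sum of the signs assigned to $U_i$. Choose a *root* box in the cluster. If $V$ is outer, choose one which meets $M\setminus\Omega$, and hence misses $K$. Put $r_i=k(V)$ for the root and $r_i=0$ for the other boxes.

The adjacency graph of the cluster is connected and $\sum b_i=\sum r_i$. Using a spanning tree, we can therefore find integers $f_{ij}$, indexed by adjacent pairs $i<j$, such that
$$b_i+\sum_{j<i}f_{ji}=r_i+\sum_{j>i}f_{ij}. \tag{9}$$

When the turn of $U_i$ comes, make the following changes on $D_i$:

- delete the zeros currently assigned to $U_i$, and keep all the others;
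- for every adjacent $j>i$, create $|f_{ij}|$ zeros of sign $\operatorname{sgn}f_{ij}$ in $D_i\cap U_j$, and assign them to $U_j$;
- create $|r_i|$ zeros of sign $\operatorname{sgn}r_i$, and leave them unassigned.

By (9), the sum of signs is preserved, so (H) permits these changes.

At the end we have a nondegenerate mapping $h+\mu$. Each piece $V$ accounts for exactly $|k(V)|$ of its zeros, all of sign $\operatorname{sgn}k(V)$, and there are no other zeros. Those accounted for by outer pieces lie outside $K$. By (7) and (8), the numbers of zeros in $K$ are as required.

*Step 5: shrinking the modification.* The mapping $\mu$ may be large, but $\Psi\mu=\mu$ by Lemma 2.2(ii). For $0<s<1$, put
$$\tilde h=\big(I-(1-s)\Psi\big)(h+\mu)=h-(1-s)\Psi h+s\mu.$$
The matrix factor is positive definite. Hence $\tilde h$ is nondegenerate and has the same signed zeros as $h+\mu$. Moreover,
$$\|\tilde h-g\|_1\leqslant4\sqrt\tau+s\|\mu\|_1\leqslant5\sqrt\tau$$
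for small $s$. A sufficiently close smooth approximation of $\tilde h$ completes the proof. □

Taking for $K$ a compact neighborhood of $Z\cap\Omega$, we obtain the min–max formula.

**Corollary 2.1.** *If $g$ has no zeros on $\partial\Omega$, then*
$$\liminf_{\substack{\|h-g\|_1\to0\\ h\text{ nondegenerate}}}\#\big(h^{-1}(0)\cap\Omega\big)=m_+(\Omega)+m_-(\Omega).$$
*In particular, the zeros in $\Omega$ can be removed by arbitrarily $C^1$-small perturbations if and only if no unbalanced set has its closure in $\Omega$.*

**Example 2.1.** For $z\in\mathbf C$ and an integer $k\geqslant1$, put
$$\zeta=|z|^2-1+2i\operatorname{Im}z,\qquad g(z)=\zeta^k\operatorname{Re}\zeta.$$
The zero set is the unit circle, and the degree on a thin annulus around it is zero. By Hopf's theorem, uniformly small perturbations remove all zeros.

Near $z=\pm1$, the function $\zeta$ is a coordinate with orientation $\pm$. Small discs about these points are admissible, with $N=2$. Replacing the factor $\operatorname{Re}\zeta$ by $\operatorname{Re}\zeta\pm i\varepsilon\operatorname{Im}\zeta$ gives degrees $k\pm1$ in this coordinate. By (3), the two discs have mean degrees $k$ and $-k$. Hence every nondegenerate mapping sufficiently $C^1$-close to $g$ has at least $2k-2$ zeros.

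## 3. Tangent vectors

Fix a Fredholm operator $A:X\to Y$ of index one, with $\operatorname{codim}\operatorname{im}A=n\geqslant1$, and a bounded symmetric bilinear mapping $B:X\times X\to Y$. Let $\mathcal F$ be the class of mappings $F$ which are Fréchet differentiable near $\bar x$, are twice differentiable at $\bar x$, and satisfy
$$F(\bar x)=0,\qquad F'(\bar x)=A,\qquad F''(\bar x)=B.$$
Identify $\ker A$ with $\mathbf R^{n+1}$. From now on $M$ is its unit sphere and $g=Q|_M$, with $Q$ given by (1). For the facts about semialgebraic sets used below, see [4].

Let $\Gamma$ be the set of nonisolated zeros of $g$ of corank one. Near a point of $\Gamma$, the set $Z$ lies on an analytic curve and hence, by analyticity, coincides with it. Thus $\Gamma$ is a one-dimensional manifold, open in $Z$, with tangent lines $\ker g'$. Being semialgebraic, it consists of finitely many circles and open arcs. Each end of an arc converges to a point of $Z\setminus\Gamma$.

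We now attach a finite graph to $Q$. Its *vertices* are the connected components of the compact set $Z\setminus\Gamma$, and its *edges* are the arcs of $\Gamma$. Let $N(v)$ be the valence of a vertex $v$, with loops counted twice. For a set $\mathcal I$ of vertices, let $e(\mathcal I)$ be the number of edges with exactly one end in $\mathcal I$.

The boundary of an admissible set meets $Z$ only in $\Gamma$. So each vertex either lies in the set or misses its closure.

Admissible sets can be produced by *cutting* edges. Suppose that removing finitely many points of $\Gamma$ splits $Z$ into two relatively open parts, lying on opposite sides of each removed point. A partition of unity gives a smooth function which is positive on the first part, negative on the second, and has simple zeros along $\Gamma$ at the removed points. The set where this function is positive is admissible, and it can be confined to any neighborhood of the closure of the first part.

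Cutting the edge ends near a vertex $v$ gives arbitrarily small admissible neighborhoods $V$ of $v$ with $N(V)=N(v)$. Cutting each edge between $\mathcal I$ and its complement once gives an admissible set $V$ which contains exactly the vertices in $\mathcal I$ and has $N(V)=e(\mathcal I)$.

**Lemma 3.1.** *There are numbers $\delta(v)$ such that $\delta(V)=\sum_{v\subset V}\delta(v)$ for every admissible $V$.*

**Proof.** Suppose first that $V$ contains no vertex. Orient $\Gamma$. Together with the orientations of $M$ and $\mathbf R^n$, this determines a unit normal $\nu(z)$ to $\operatorname{im}g'(z)$ along $\Gamma$. Extend $\nu$ from the compact set $Z\cap\overline V$ to a smooth mapping on $M$.

If $x\notin Z$ tends to $z\in\Gamma$, expansion at the nearest point of $\Gamma$ shows that all limits of $g(x)/|g(x)|$ lie in $\operatorname{im}g'(z)$. Hence the mappings $g\pm\varepsilon\nu$ have no zeros in $\overline V$ for small $\varepsilon>0$. In the notation of the proof of Lemma 2.1,
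$$a_j(g\pm\varepsilon\nu)=\pm\varepsilon/\langle\nu(z_j),y\rangle+o(\varepsilon).$$
The two mappings therefore have opposite signs $s_j$. Adding the two instances of (3) gives $\delta(V)=0$.

In general, remove from $V$ the closures of small disjoint admissible neighborhoods of its vertices. By additivity and the case just treated, $\delta(V)$ is the sum of their mean degrees. The same argument shows that these do not depend on the neighborhoods chosen. □

**Theorem 3.1.** *For a unit vector $d\in\ker A$, the following are equivalent:*

(a) *$d\in T_S(\bar x)$ for every $F\in\mathcal F$;*

(b) *$\operatorname{dist}(\bar x+td,S)=o(t)$ as $t\downarrow0$, for every $F\in\mathcal F$;*

(c) *$\{d\}$ is a vertex and $2|\delta(d)|>N(d)$.*

**Theorem 3.2.** *The point $\bar x$ is nonisolated in $S$ for every $F\in\mathcal F$ if and only if some set $\mathcal I$ of vertices satisfies*
$$2\,\Big|\sum_{v\in\mathcal I}\delta(v)\Big|>e(\mathcal I). \tag{10}$$

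A zero $d$ forms a vertex by itself exactly when $d\notin\Gamma$ and $d$ is not a limit of other zeros of corank at least two. At points of $\Gamma$ the local mean degree vanishes by Lemma 3.1. Thus (c) is the condition announced in Section 1.

The proofs need two more lemmas. The first is the Lyapunov–Schmidt reduction, together with its converse.

**Lemma 3.2.** *For $F\in\mathcal F$, the set $S$ coincides near $\bar x$ with*
$$\{\bar x+u+\varphi(u)\mid u\in\ker A\text{ small},\ f(u)=0\}.$$
*Here $\varphi(u)=O(|u|^2)$, $f(0)=0$, and $f-Q$ has Lipschitz constant $o(r)$ on the ball of radius $r$.*

*Conversely, let $f$ be continuous near zero and smooth away from zero, with $f(0)=0$ and $f'(u)-Q'(u)=o(|u|)$. Then $f$ arises in this way from some $F\in\mathcal F$ which is twice differentiable at every point near $\bar x$.*

**Proof.** Let $\bar x=0$ and $X=\ker A\oplus X_1$. The mapping $F-A$ has Lipschitz constant $O(r)$ on the ball of radius $r$. By the contraction principle, the equation $(I-P)F(u+\varphi)=0$ has a locally unique solution $\varphi(u)\in X_1$. It satisfies $\varphi(0)=0$ and has Lipschitz constant $O(r)$.

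Put $f(u)=PF(u+\varphi(u))$. Since $PF(x)-\frac12PB[x,x]$ has Lipschitz constant $o(r)$, so does $f-Q$.

For the converse, let $\varphi_0$ and $f_0$ correspond to $F_0(x)=Ax+\frac12B[x,x]$. They are analytic, and $f_0-Q=O(|u|^3)$. Let $\pi$ be the projector onto $\ker A$ along $X_1$. Then
$$F=F_0+(f-f_0)\circ\pi$$
has the required properties, with $\varphi=\varphi_0$. □

Theorem 2.1 provides a sequence of perturbations. To exclude a vector from the contingent cone, we need a continuous family of them.

**Lemma 3.3.** *Let $\Omega\subset M$ be open, and suppose that no unbalanced set has its closure in $\Omega$. Let $K\subset\Omega$ be compact and semialgebraic. Then there is $F\in\mathcal F$ whose reduced mapping satisfies $f(tu)\ne0$ for all $u\in K$ and all sufficiently small $t>0$, uniformly in $u$.*

**Proof.** Put $G=g'g'^T$. For $\tau>0$, define
$$H_\tau(x)=(\tau-|g(x)|)^+\,(\tau I-G(x))^+.$$
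This matrix is continuous and semialgebraic in $(x,\tau)$.

*Step 1.* We show that for every $\tau>0$ there is a continuous $w:K\to\mathbf R^n$ with
$$g(x)+H_\tau(x)w(x)\ne0,\qquad x\in K. \tag{11}$$

Take a continuous $\theta:\mathbf R\to[0,1]$ equal to zero below $\tau/4$ and to one above $\tau/2$. Put $R=g'^T\theta(G)G^{-1}$, where $\theta(t)/t$ is understood as zero near $t=0$. Then $g'R=\theta(G)$.

By Theorem 2.1, there are mappings $h$ arbitrarily close to $g$ without zeros on a fixed neighborhood of $K$. Write
$$h(\exp_x\xi)=g(x)+g'(x)\xi+\omega(x,\xi).$$
For $h$ close to $g$, the mapping $\xi\mapsto-R(x)\omega(x,\xi)$ is a contraction of a small ball, uniformly in $x$. Its fixed point $\xi(x)$ is continuous. Both $\xi(x)$ and $\omega(x):=\omega(x,\xi(x))$ tend uniformly to zero as $h\to g$. We may therefore assume that, on $K$,
$$|\omega|<\tau/4,\qquad g+(I-\theta(G))\omega=h(\exp\xi)\ne0.$$

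Multiplying the term $(I-\theta(G))\omega$ by $1-\theta(|g|)$ creates no zeros, because this factor equals one where $|g|\leqslant\tau/4$. The resulting term is $H_\tau w$, where
$$w=\kappa(|g|)\kappa(G)\omega,\qquad \kappa(t)=\frac{1-\theta(t)}{\tau-t},$$
and $\kappa$ is set to zero above $\tau/2$. This proves (11).

*Step 2.* We show that $w$ can be chosen continuously in $\tau\in(0,\tau_0]$, for some $\tau_0>0$. We use Hardt's theorem [4, Theorem 9.3.2]: a continuous semialgebraic mapping is trivial over each part of a finite semialgebraic partition of its target, compatibly with finitely many given semialgebraic subsets of its source.

Apply it first to the projection of the relatively open set
$$O=\{(x,\tau,w)\in K\times(0,1)\times\mathbf R^n\mid g(x)+H_\tau(x)w\ne0\}$$
onto $K\times(0,1)$. Apply it again to $K\times(0,1)\to(0,1)$ and the partition just obtained. Then triangulate the fibre over a small $\tau_0$ compatibly with that partition. After a homeomorphism of $K\times(0,\tau_0]$ preserving $\tau$, the set $O$ is a trivial bundle over $\sigma\times(0,\tau_0]$ for every open simplex $\sigma$.

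Step 1 gives a section of $O$ over $K\times\{\tau_0\}$. We extend it over $K\times J$, where $J=[\tau_0/2,\tau_0]$, by induction on the dimension of the simplices.

Suppose it is given on $(\bar\sigma\times\{\tau_0\})\cup(\partial\sigma\times J)$. By the Tietze theorem and the openness of $O$, it extends over $(\bar\sigma\setminus\operatorname{int}\sigma')\times J$ for a slightly smaller closed simplex $\sigma'\subset\sigma$. Over $\sigma'\times J$, a section is simply a mapping into the fibre. The extension there is obtained by retracting $\sigma'\times J$ onto $(\sigma'\times\{\tau_0\})\cup(\partial\sigma'\times J)$.

Repeating this on successive dyadic intervals gives a continuous family $w_\tau$ satisfying (11).

*Step 3.* Apply Lemma 2.2 successively with numbers $\tau_k$, obtaining $\rho_k$ and smooth $\Psi_k$, where $3\tau_{k+1}\leqslant\rho_k$. Then $\tau_k\to0$, and properties (ii) and (iii) give
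$$\Psi_j\Psi_k=\Psi_k\quad(j<k),\qquad \Psi_jH_\tau=H_\tau\quad(\tau\leqslant\rho_j).$$
Interpolate smoothly by matrices $\Psi_s$, $s\geqslant1$, using convex combinations of $\Psi_k$ and $\Psi_{k+1}$ for $s\in[k,k+1]$. Then
$$\Psi_s\Psi_{s+2}=\Psi_{s+2},\qquad \|\Psi_sg\|_1\to0.$$

Choose a continuous $\tau(s)\in(0,\tau_0]$ with $\tau(s)\leqslant\rho_{k+3}$ on $[k,k+1]$. The mapping $\mu_s=H_{\tau(s)}w_{\tau(s)}$ satisfies $g+\Psi_{s+2}\mu_s\ne0$ on $K$. This condition is open, so we can replace $\mu$ by a smooth mapping on $M\times[1,\infty)$ which still satisfies it.

For a smooth function $\eta(s)\in(0,1)$, put
$$h_s=\big(I-(1-\eta(s))\Psi_s\big)(g+\Psi_{s+2}\mu_s)=g-(1-\eta(s))\Psi_sg+\eta(s)\Psi_{s+2}\mu_s. \tag{12}$$
These mappings have no zeros on $K$. If $\eta$ decreases fast enough, then $\|h_s-g\|_1\to0$. By slowing down the parameter, we also arrange that $\sup|\partial_sh_s|\to0$.

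For small $u$, set
$$f(u)=|u|^2h_{-\log|u|}(u/|u|),\qquad f(0)=0.$$
Then $f'(u)-Q'(u)=o(|u|)$, and Lemma 3.2 supplies $F$. □

**Proof of Theorems 3.1 and 3.2.** Let $V$ be unbalanced and $F\in\mathcal F$. By Lemma 3.2, the mapping $t^{-2}f(tu)-Q(u)$ and its Lipschitz constant tend to zero on bounded sets as $t\downarrow0$. If $f(t\,\cdot)$ had no zeros in $\overline V$ for some arbitrarily small $t$, mollification would give mappings arbitrarily $C^1$-close to $g$ without zeros in $\overline V$. This contradicts (3). Hence, for every small $t>0$,
$$\bar x+tu_t+O(t^2)\in S\quad\text{for some }u_t\in\overline V. \tag{13}$$

If (c) holds, then $d$ has arbitrarily small unbalanced neighborhoods, and (13) gives (b). Clearly (b) implies (a).

Suppose that (c) fails. We find a neighborhood $\Omega$ of $d$ containing the closure of no unbalanced set.

If $\{d\}$ is not a vertex, choose $\Omega$ containing no entire vertex. By Lemma 3.1, every admissible subset of $\Omega$ has mean degree zero.

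If $\{d\}$ is a vertex, choose $\Omega$ meeting no other vertex and containing no entire edge. Let $V$ be admissible, with $\overline V\subset\Omega$. If $d\notin V$, then $\delta(V)=0$. If $d\in V$, then every edge at $d$ crosses $\partial V$, and every loop at $d$ crosses it at least twice. Therefore
$$2|\delta(V)|=2|\delta(d)|\leqslant N(d)\leqslant N(V).$$

In both cases, Lemma 3.3 with a small closed spherical cap $K$ about $d$ gives $F\in\mathcal F$ with $d\notin T_S(\bar x)$. This proves Theorem 3.1.

If (10) holds, cutting gives an unbalanced set, and $\bar x$ is nonisolated by (13). Conversely, an admissible set containing exactly the vertices in $\mathcal I$ has at least $e(\mathcal I)$ boundary zeros. If (10) fails for all $\mathcal I$, Lemma 3.1 therefore shows that there are no unbalanced sets. Lemma 3.3 with $K=\Omega=M$ then gives $F\in\mathcal F$ for which $\bar x$ is isolated. □

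We next consider bifurcation from a line of trivial solutions $\bar x+\mathbf Rd_0$, where $d_0\in M$ and $B[d_0,d_0]=0$. Assume that $d_0$ is a zero of $g$ of corank zero. For $n=1$, this is the transversality condition of Crandall and Rabinowitz [7]; for double eigenvalues, see [13]. Here the multiplicity $n$ is arbitrary, and nothing is assumed about the other zeros of $g$.

**Corollary 3.1.** *Under these assumptions, nontrivial solutions accumulate at $\bar x$ for every $F\in\mathcal F$ vanishing on the trivial line if and only if (10) holds for some set of vertices containing neither $\{d_0\}$ nor $\{-d_0\}$.*

**Proof.** Sufficiency follows from (13), with $\pm d_0\notin\overline V$.

For necessity, take two small open caps about $\pm d_0$ on whose closures $g'$ is invertible and $g$ has no other zeros. Apply Lemma 3.3 with $\Omega=M\setminus\{\pm d_0\}$ and with $K$ the complement of the caps. By Lemma 2.2(iii), $\Psi_s=0$ on the caps for large $s$, so $h_s=g$ there by (12). Thus $f^{-1}(0)=\mathbf Rd_0$ near zero. The mapping $F_0$ in the proof of Lemma 3.2 vanishes on this line, and hence so does $\varphi_0$. It follows that $S$ coincides near $\bar x$ with the trivial line. □

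The sufficiency part also applies in the setting of [2], without any restriction on the index.

**Corollary 3.2.** *Let $F:X\to\mathbf R^l$ be twice differentiable at $\bar x\in S$, with $\operatorname{codim}\operatorname{im}F'(\bar x)=n\geqslant1$. Suppose that $d$ satisfies condition (c) for the restriction of $Q$ to some $(n+1)$-dimensional subspace of $\ker F'(\bar x)$. Then $d\in T_S(\bar x)$.*

**Proof.** Apply Theorem 3.1 to the restriction of $F(\bar x+\cdot)$ to the sum of that subspace and a complement of $\ker F'(\bar x)$. □

**Example 3.1** (*Example 1.1 continued*). The zeros of $Q$ form the plane $\{t=0,\ z=0\}$ and the cone
$$\{\operatorname{Re}z=\operatorname{Im}w=0,\ tw=-(\operatorname{Im}z)^2\}.$$
They cut out the three circles mentioned in Section 1.

In the chart $t=1$, elimination of $w$ leaves the equation
$$\gamma(z):=z^2\operatorname{Re}z=0.$$
Its zeros have corank one, except for $z=0$, which has corank two. Thus $\{d\}$ is a vertex. As in Example 2.1, $N(d)=2$ and $|\delta(d)|=2$. By Theorem 3.1, $d$ is tangent for every $F\in\mathcal F$.

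For $F=Q$, the multipliers at $d$ are the vectors $(0,\lambda)$ with $\lambda\in\mathbf C\setminus\{0\}$. Their quadratic forms all vanish on $\ker Q'(d)=\{w=0\}$. The cone in [2, Theorem 3.1] is therefore a punctured plane. It is not pointed, so that theorem does not apply.

To see that continuity is not enough, choose continuous logarithms of $\gamma$ on the half-planes $\pm\operatorname{Re}z>0$. Interpolate them linearly in $\operatorname{Re}z$ across the strip $|\operatorname{Re}z|\leqslant\varepsilon$, and exponentiate. This gives a continuous family of nowhere vanishing functions $\gamma_\varepsilon$, converging to $\gamma$ locally uniformly as $\varepsilon\downarrow0$. In a conic neighborhood of $d$, add
$$t^2(\gamma_t-\gamma)(z/t)$$
to the second component of $Q$, and cut this term off outside a larger such neighborhood. The resulting mapping is continuous and equals $Q(x)+o(|x|^2)$. In the smaller cone, its second component equals $t^2\gamma_t(z/t)\ne0$ wherever its first component vanishes. Hence $d$ is not tangent to its zero set.

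We close with the limits of these results. The sufficient conditions hold for all mappings in $\mathcal F$, and so for all smoother ones. Necessity is proved for Fredholm index one and within the class of twice differentiable mappings. The mappings constructed may have a discontinuous second derivative, and we do not claim necessity within $C^2$. Formula (13) gives solutions at every small scale, but does not assert that they form a connected branch. When condition (c) fails, tests involving higher derivatives, such as that of [2], may still establish tangency for a particular mapping.
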